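# Microbial correlation: a short proof of asymptotic normality for the calibrated estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial correlation measures how far two gut metabolites respond to the same microbes once confounders are removed. Shi, Cheng and Wang (2025) introduced it, and their main theorem states that an estimator calibrated with external microbiome data is asymptotically normal. We give a short, self-contained proof for the same estimator, with the same conditions on tails, kernels, bandwidths and sample sizes. It uses one bias–variance calculation, a conditioning argument of Shah and Peters, and the ordinary central limit theorem. The limiting variance reduces to two terms. We also specify the smoothness and moment assumptions that the original statement leaves implicit, and show by counterexamples that assumptions of both kinds are needed.

## 1 Introduction

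Studies that record both the gut microbiome and the metabolome make it possible to ask whether two metabolites are regulated by the same microbes. Shi, Cheng and Wang (2025), henceforth SCW, express this question through two partially linear models, and call the correlation between the two confounder-adjusted microbial effects the *microbial correlation*. Their tests rest on their Theorem 2, a central limit theorem for a calibrated estimator of this quantity.

The difficulty in that theorem lies in the regression coefficients. They are estimated by the method of Robinson (1988), in which kernel regressions with random denominators and random trimming are fitted and evaluated on the same observations. Robinson's analysis expands the estimator into many products of kernel sums and bounds them in a long sequence of propositions. Density weighting (Li, 1996) and cross-fitting (Chernozhukov et al., 2018) ease the analysis, but they change the estimator.

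Our contribution is a proof for the unchanged estimator in which the only kernel calculation is the mean and variance of a single average. Because kernel smoothing is linear, the error in a coefficient vector is governed by the residual covariance of two variables that are independent given the confounders. Conditioning on each in turn removes the cross terms, whatever the form of the kernel weights. We need no appeal to Robinson's theorem, no moments of products of different kernel sums, no U-statistics and no uniform convergence. The whole proof consists of three short lemmas and one gradient, given in Sections S1 and S2 of the supplement below.

Two points delimit the result. First, SCW call the confounder effects smooth without quantifying this, and list no assumptions on the density of the confounders or on higher moments of the abundances. Read without such assumptions, their theorem is false (Section 3), so we state them as Condition 0. Second, their supplement was not available to us. All comparisons with SCW refer to their main text.

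We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$, and $\mathbf 1(\cdot)$ for an indicator. For a multi-index $s$, $t^s$ is the corresponding monomial and $|s|$ its degree. The dimensions $p,q$ and the distribution of the data are fixed. Constants $C$ do not depend on the sample sizes.

## 2 Methodology

### 2.1 Partially linear model and microbial correlation

The observations $(x_i,z_i,y_i,w_i)$, $i=1,\dots,n$, are independent and identically distributed (i.i.d.). They consist of transformed abundances $x_i\in\mathbb R^p$, confounders $z_i\in\mathbb R^q$ and two metabolites

$$y_i=f(z_i)+\beta^\top x_i+\epsilon_i,\qquad w_i=g(z_i)+\gamma^\top x_i+\delta_i .$$

Here $\epsilon_i$, $\delta_i$ and $(x_i,z_i)$ are mutually independent. The errors have mean zero and finite variances $\sigma_\epsilon^2,\sigma_\delta^2$. Put $h(z)=\mathbb E(x_i\mid z_i=z)$, $\xi_i=x_i-h(z_i)$ and $\Phi=\mathbb E\,\xi_i\xi_i^\top$. The microbial correlation is

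$$R=r(\beta,\gamma,\Phi)=\frac{Q_1}{\sqrt{Q_2Q_3}},\qquad (Q_1,Q_2,Q_3)=(\beta^\top\Phi\gamma,\ \beta^\top\Phi\beta,\ \gamma^\top\Phi\gamma).$$

In this model, $x_i$ and $y_i-\beta^\top x_i$ are independent given $z_i$. This links the problem to the generalised covariance measure of Shah and Peters (2020), a statistic for testing conditional independence. The decomposition and conditioning in our Lemma 3, including the bound through the largest conditional variance, follow their Theorem 6, Remark 7 and the accompanying discussion. We prove what we need of that argument, with trimming included. The use of the smoother's linearity, and of trimming to control its denominator, goes back to Robinson (1988); see also Speckman (1988) on linear smoothers. The bias–variance calculation is classical.

### 2.2 Estimation

Given a kernel $k$, a bandwidth $a>0$ and a cutoff $b>0$, let $K(u)=\prod_{j=1}^qk(u_j)$ and $K_{ij}=K\{(z_i-z_j)/a\}$. For any variable $v$, define

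$$\hat\ell_i=\frac1{na^q}\sum_{j=1}^nK_{ij},\qquad \hat v_i=\frac1{na^q\hat\ell_i}\sum_{j=1}^nK_{ij}v_j,\qquad J_i=\mathbf 1(\hat\ell_i>b).$$

Thus $\hat v_i$ is the Nadaraya–Watson fit. A term multiplied by $J_i$ is zero when $J_i=0$. The estimators are

$$\hat\Phi=\frac1n\sum_iJ_i(x_i-\hat x_i)(x_i-\hat x_i)^\top,\qquad \hat\beta=\hat\Phi^{-1}\frac1n\sum_iJ_i(x_i-\hat x_i)(y_i-\hat y_i).\tag{1}$$

Replacing $y$ by $w$ gives $\hat\gamma$, and $\hat R=r(\hat\beta,\hat\gamma,\hat\Phi)$. The next three conditions are those of SCW.

**Condition 1.** There are $C_j>0$ with $\mathbb P(|z_{ij}|>t)\le e^{-C_jt}$ for all $t>0$ and $j\le q$.

**Condition 2.** For some integer $m>q/2$ and some $\varepsilon>0$, we have $\int k=1$, $\int u^sk(u)\,du=0$ for $1\le s<m$, and $k(u)=O(|u|^{-m-1-\varepsilon})$ as $|u|\to\infty$.

**Condition 3.** $na^{2q}b^4\to\infty$, $na^{4m}b^{-4}\to0$, $a^mb^{-2}\to0$ and $b\to0$.

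To state the implicit assumptions, say that a family $(D_t)_{t\in\mathbb R^q}$ in a normed space of functions has an *expansion of order $\nu$* if, for some elements $c_s$ of that space,

$$\Big\|D_t-\sum_{1\le|s|<m}c_st^s\Big\|=O(\|t\|^\nu)\qquad\text{as }t\to0.$$

**Condition 0.**

(a) $\Phi$ is positive definite, $\beta,\gamma\ne0$, and $\int k^2<\infty$.

(b) The confounders have a bounded density $\ell$, and $\ell(\cdot+t)-\ell$ has an expansion of order $m/2$ in the supremum norm. If $\phi$ is $f$, $g$ or a coordinate of $h$, then $\phi\in L^2(\ell)$, and $\{\phi(\cdot+t)-\phi\}\,\ell(\cdot+t)$ has an expansion of order $m$ in $L^2(\ell)$.

(c) $\mathbb E\{\|\xi_1\|^4\log^{q-1}(e+\|\xi_1\|)\}<\infty$.

Part (a) makes the coefficients identifiable and $R$ well defined, and admits every bounded kernel satisfying Condition 2.

Part (b) is a mean-square form of the smoothness assumptions used by Robinson. It holds if $\phi$ has a Taylor expansion with remainder $O(\|t\|^m)$ and $\ell$ has one with remainder $O(\|t\|^{\max(m-1,m/2)})$, where the coefficients and remainder constants are square integrable for $\phi$ and bounded for $\ell$. To see this, multiply the two expansions. In particular, under Condition 1, it suffices that the derivatives through order $m$ be bounded for $\ell$ and of polynomial growth for $f,g,h$.

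Part (c) is weaker than a moment of any order above four. All the simulation designs of SCW satisfy (b) and (c).

**Theorem 1.** *Under Conditions 0–3, $\hat R-R=O_p(\{b\log(1/b)\}^{1/2})$. If also $\operatorname{Cov}(x_1\mid z_1)$ is constant, then $\hat R-R=o_p(n^{-1/4})$.*

SCW's preliminary Theorem 1 asserts the second rate without restricting the conditional covariance. Example 2 shows that some restriction is needed. The main theorem below needs none.

### 2.3 Inference

Split the sample, independently of the data, into parts of sizes $n_1$ and $n-n_1$, where $n_1/n\to\lambda\in(0,1)$. Apply (1) to the first part to obtain $\hat\beta_{ss}$ and to the second to obtain $\hat\gamma_{ss}$. Compute $\hat\Phi_{ss}$ by (1) from $N$ external i.i.d. copies of $(x_1,z_1)$, with bandwidth $a_{ss}$ and cutoff $b_{ss}$. The calibrated estimator is

$$\hat R_{ss}=r(\hat\beta_{ss},\hat\gamma_{ss},\hat\Phi_{ss}).$$

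The last condition of SCW can be written as follows.

**Condition 4.** The triple $(N,a_{ss},b_{ss})$ satisfies Condition 3, and $b_{ss}\,n\log n\to0$.

**Theorem 2.** *Let $\omega_1=\sigma_\epsilon^2/\lambda$ and $\omega_2=\sigma_\delta^2/(1-\lambda)$. Under Conditions 0–4,*

$$\sqrt n(\hat R_{ss}-R)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=(1-R^2)\left(\frac{\omega_1}{\beta^\top\Phi\beta}+\frac{\omega_2}{\gamma^\top\Phi\gamma}\right).\tag{2}$$

*In particular, $\sqrt n(\hat R_{ss}-R)/\sigma\xrightarrow{d}N(0,1)$ whenever $\sigma>0$.*

The six-term variance displayed by SCW is $\nabla^\top\Sigma\nabla$, where $\nabla$ is the gradient of $Q_1/\sqrt{Q_2Q_3}$ in $(Q_1,Q_2,Q_3)$. They defer the entries of $\Sigma$ to their supplement. By (10) below, the limiting covariance matrix of the three estimated quadratic forms is

$$\Sigma=\begin{pmatrix}\omega_1Q_3+\omega_2Q_2&2\omega_1Q_1&2\omega_2Q_1\\ 2\omega_1Q_1&4\omega_1Q_2&0\\ 2\omega_2Q_1&0&4\omega_2Q_3\end{pmatrix}.$$

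With these entries, the coefficient of $\omega_1$ in their formula is $(1+R^2-2R^2)/Q_2$, and symmetrically for $\omega_2$. Their formula therefore reduces to (2).

## 3 Counterexamples

In each example, $p=2$, $\beta=(1,0)^\top$, $\gamma=(0,1)^\top$, and the errors are standard normal. The matrix $\Phi$ is a multiple of the identity, so $R=0$. The functions $f,g,h$ are linear, and Conditions 1–4 hold. Section S3 verifies the claims. The proofs of the theorems do not depend on this section.

**Example 1 (the density needs some smoothness).** Let $z$ be uniform on $[0,1]$ and $x=(0,z)^\top+\xi$, with $\xi\sim N(0,I_2)$ independent of $z$. Take $f(z)=z$, $g=0$, $k=\frac12\mathbf 1_{[-1,1]}$, $m=2$, $a=n^{-1/7}$ and $b=1/\log n$. Then $\sqrt n\hat R_{ss}\to\infty$ in probability.

The other two examples have $f=g=0$ and

$$x=\zeta\,|\rho(z)|^{1/2}\,(1,\ \operatorname{sign}\rho(z))^\top,\tag{3}$$

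where $\zeta$ is an independent fair sign and $\mathbb E\rho(z)=0$. Then $h=0$ and $\Phi=\mathbb E|\rho(z)|\,I_2$.

**Example 2 (the rate $n^{-1/4}$ can fail for $\hat R$).** Let $z\sim N(0,1)$ and $\rho(z)=z^2-1$, and use the Gaussian kernel. Condition 0 holds, but $n^{1/4}\hat R\to-\infty$ in probability for every $a,b$ allowed by Condition 3.

**Example 3 (the exponent in Condition 0(c) is sharp).** Let $q\ge2$ and $0\le\theta<q-1$. There is a model of the form (3) satisfying Condition 0 with $\log^\theta$ in place of $\log^{q-1}$, for which $\sqrt n\hat R_{ss}\to-\infty$ in probability along a subsequence.

## 4 Discussions

The proof separates the two ingredients of calibration. The external sample makes the error in $\hat\Phi_{ss}$ negligible. Sample splitting is not needed at all. By Lemma 3, the full-sample estimators have influence functions $\Phi^{-1}\xi_i\epsilon_i$ and $\Phi^{-1}\xi_i\delta_i$, which are already uncorrelated. Hence $r(\hat\beta,\hat\gamma,\hat\Phi_{ss})$ satisfies (2) with $\omega_1=\sigma_\epsilon^2$ and $\omega_2=\sigma_\delta^2$, which is half the variance given by an even split.

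The analysis concerns continuous confounders and fixed dimensions. Discrete confounders and a growing number of taxa are not treated.

## Supplement: proofs

### S1 Three lemmas

Conditions 0–3 are assumed in this section. Condition 3 gives $a\to0$, $na^q\to\infty$ and

$$(na^q)^{-1/2}+a^m=o(bn^{-1/4}),\qquad a^{m/2}=o(b),\qquad n^{-1/4}=o(b).\tag{4}$$

By exchangeability, a moment bound for index $1$ holds for every index.

**Lemma 1.** *Let $(v_i,z_i)$ be i.i.d. with $\mathbb Ev_1^2<\infty$, and suppose $\phi(z)=\mathbb E(v_1\mid z_1=z)$ is one of the functions in Condition 0(b). Then*

$$\|J_1\{\hat v_1-\phi(z_1)\}\|_2=o(n^{-1/4}),\qquad \mathbb P\{|\hat\ell_1-\ell(z_1)|>b/2\}=o(n^{-1/2}).$$

*Proof.* **Variance.** For any square-integrable $v$ and any $c\in L^2(\ell)$, put

$$U_j=a^{-q}K_{1j}\{v_j-c(z_1)\},\qquad \mu=\mathbb E(U_2\mid z_1),\qquad M=\|v_1\|_2+\|c(z_1)\|_2.$$

Since $\ell$ is bounded, both $\mathbb E(K_{12}^2\mid z_1)$ and $\mathbb E(K_{12}^2\mid z_2,v_2)$ are at most $Ca^q$. Hence $\|\mu\|_2\le\|U_2\|_2\le CMa^{-q/2}$. Also $\|U_1\|_2\le CMa^{-q}$. Given $z_1$, the variables $U_2,\dots,U_n$ are i.i.d. with mean $\mu$, so

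$$\Big\|\frac1n\sum_{j=1}^nU_j-\mu\Big\|_2\le\frac{\|U_1-\mu\|_2}{n}+\frac{\|U_2\|_2}{\sqrt n}\le CM(na^q)^{-1/2}.\tag{5}$$

**Bias.** Let $D_t$ be either family in Condition 0(b), with its norm and its order $\nu\le m$. Both families are bounded in $t$. For the second, a change of variables gives the bound $2\|\ell\|_\infty\|\phi(z_1)\|_2$. The remainder in the expansion is therefore at most $C(\|t\|^\nu+\|t\|^m)$ for all $t$. By Condition 2, the polynomial part integrates to zero against $K$, and $\int|K(u)|(1+\|u\|^m)\,du<\infty$. Minkowski's inequality gives

$$\Big\|\int K(u)D_{-au}\,du\Big\|=O(a^\nu).\tag{6}$$

**Conclusion.** Take $c=\phi$. The average in (5) is then $\hat\ell_1\{\hat v_1-\phi(z_1)\}$, and

$$\mu=\int K(u)\{\phi(z_1-au)-\phi(z_1)\}\,\ell(z_1-au)\,du.$$

By (6), $\|\mu\|_2=O(a^m)$. By (4) and (5), the average has $L^2$ norm $o(bn^{-1/4})$. Since $\hat\ell_1>b$ when $J_1=1$, the first claim follows.

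Now take $v\equiv1$ and $c\equiv0$. The average is $\hat\ell_1$, and (6) gives $|\mu-\ell(z_1)|\le Ca^{m/2}=o(b)$. The second claim follows from (4), (5) and Chebyshev's inequality. ∎

Write $A_i=J_i\{\hat x_i-h(z_i)\}$. Then $J_i(x_i-\hat x_i)=J_i\xi_i-A_i$, and Lemma 1 gives $\|A_1\|_2=o(n^{-1/4})$.

**Lemma 2.** *With $L=\log(1/b)$,*

$$\mathbb E\{(1-J_1)\|\xi_1\|^2\}=O(\sqrt{bL}),\qquad \hat\Phi-\Phi=O_p(\sqrt{bL}).$$

*Proof.* By Condition 1, some cube of side $O(L)$ contains $z_1$ with probability $1-O(b)$. The part of this cube where $\ell\le2b$ has probability $O(bL^q)$. Lemma 1 and (4) then give

$$\mathbb P(J_1=0)\le\mathbb P\{\ell(z_1)\le2b\}+o(n^{-1/2})=O(bL^q).$$

For $t\ge2$, split according to whether $\|\xi_1\|^2\le t$. Condition 0(c) yields

$$\mathbb E\{(1-J_1)\|\xi_1\|^2\}\le CtbL^q+\frac{C}{t\log^{q-1}t}.$$

Take $t=(bL^{2q-1})^{-1/2}$. Then $\log t\sim L/2$, and both terms are $O(\sqrt{bL})$.

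Next expand $\hat\Phi=n^{-1}\sum_i(J_i\xi_i-A_i)(J_i\xi_i-A_i)^\top$. The terms containing $A_i$ have total expected norm at most $2\|\xi_1\|_2\|A_1\|_2+\|A_1\|_2^2$. Since $\xi_1$ has four moments, $n^{-1}\sum_i\xi_i\xi_i^\top=\Phi+O_p(n^{-1/2})$. Thus

$$\hat\Phi=\Phi-\frac1n\sum_i(1-J_i)\xi_i\xi_i^\top+O_p(n^{-1/2}+\|A_1\|_2).\tag{7}$$

The middle term is $O_p(\sqrt{bL})$ by the first claim. The last is $o_p(n^{-1/4})$, hence $o_p(b)$. ∎

**Lemma 3.** *We have $\sqrt n(\hat\beta-\beta)=\Phi^{-1}n^{-1/2}\sum_i\xi_i\epsilon_i+o_p(1)$. The same holds for $\hat\gamma-\gamma$ with $\delta_i$ in place of $\epsilon_i$.*

*Proof.* By Lemma 2, $\hat\Phi$ is invertible with probability tending to one, and $\hat\Phi^{-1}\to\Phi^{-1}$ in probability. Put

$$\eta_i=y_i-\beta^\top x_i=f(z_i)+\epsilon_i,\qquad B_i=J_i\{\hat\eta_i-f(z_i)\}.$$

Lemma 1 gives $\|B_1\|_2=o(n^{-1/4})$. By linearity of the smoother, $y_i-\hat y_i=\beta^\top(x_i-\hat x_i)+\eta_i-\hat\eta_i$. Therefore

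$$\sqrt n\,\hat\Phi(\hat\beta-\beta)=\frac1{\sqrt n}\sum_i(J_i\xi_i-A_i)(J_i\epsilon_i-B_i)=\frac1{\sqrt n}\sum_i\xi_i\epsilon_i-T_1-T_2+T_3,\tag{8}$$

where

$$T_1=\frac1{\sqrt n}\sum_i\{(1-J_i)\xi_i+A_i\}\epsilon_i,\qquad T_2=\frac1{\sqrt n}\sum_i\xi_iB_i,\qquad T_3=\frac1{\sqrt n}\sum_iA_iB_i.$$

Given all the pairs $(x_j,z_j)$, the coefficients in $T_1$ are fixed, and the $\epsilon_i$ are independent and centered. By Lemmas 1 and 2,

$$\|T_1\|_2=\sigma_\epsilon\|(1-J_1)\xi_1+A_1\|_2\to0.$$

Let $\mathcal G$ be generated by all the pairs $(\epsilon_j,z_j)$. Given $\mathcal G$, the $B_i$ are fixed, and the $\xi_i$ are independent and centered. The variables $V_i=\mathbb E(\|\xi_i\|^2\mid z_i)$ have finite second moment, so $\max_iV_i\le(\sum_iV_i^2)^{1/2}=O_p(\sqrt n)$. Hence

$$\mathbb E(\|T_2\|^2\mid\mathcal G)=\frac1n\sum_iV_iB_i^2\le\Big(\max_iV_i\Big)\frac1n\sum_iB_i^2=O_p(n^{1/2})\,o_p(n^{-1/2})=o_p(1).\tag{9}$$

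The conditional Chebyshev inequality and bounded convergence give $T_2=o_p(1)$.

Finally, $\mathbb E\|T_3\|\le\sqrt n\,\|A_1\|_2\|B_1\|_2\to0$. Multiplying (8) by $\hat\Phi^{-1}$ proves the claim. The argument for $\hat\gamma$ is identical. ∎

### S2 Proofs of the theorems

*Proof of Theorem 1.* The function $r$ is continuously differentiable near $(\beta,\gamma,\Phi)$, so Lemmas 2 and 3, with (4), give the first rate.

Suppose that $\operatorname{Cov}(x_1\mid z_1)$ is constant, hence equal to $\Phi$. Given all the $z_j$, the matrices $(1-J_i)(\xi_i\xi_i^\top-\Phi)$ are independent and centered, so their average is $O_p(n^{-1/2})$. By (7), $\hat\Phi=\bar J\Phi+o_p(n^{-1/4})$, where $\bar J=n^{-1}\sum_iJ_i\to1$ in probability. Since $r$ is unchanged when $\hat\Phi$ is divided by $\bar J$, the second rate follows. ∎

*Proof of Theorem 2.* Condition 4 implies $nb_{ss}\to0$, and so

$$nb_{ss}\log(1/b_{ss})=nb_{ss}\log n+nb_{ss}\log\{1/(nb_{ss})\}\to0.$$

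Lemma 2, applied to the external sample, gives $\hat\Phi_{ss}-\Phi=o_p(n^{-1/2})$. The two parts of the paired sample are independent, and each satisfies Condition 3. By Lemma 3 and the central limit theorem,

$$\sqrt n\,(\hat\beta_{ss}-\beta,\ \hat\gamma_{ss}-\gamma,\ \hat\Phi_{ss}-\Phi)\xrightarrow{d}(G_1,G_2,0),\tag{10}$$

where $G_1\sim N(0,\omega_1\Phi^{-1})$ and $G_2\sim N(0,\omega_2\Phi^{-1})$ are independent. Differentiation gives

$$\nabla_\beta r=\frac{\Phi}{\sqrt{Q_2}}\left(\frac{\gamma}{\sqrt{Q_3}}-R\frac{\beta}{\sqrt{Q_2}}\right),\qquad (\nabla_\beta r)^\top\Phi^{-1}\nabla_\beta r=\frac{1-R^2}{Q_2}.$$

By symmetry, the corresponding quantity for $\gamma$ is $(1-R^2)/Q_3$. The delta method yields (2). ∎

### S3 Verification of the counterexamples

**Example 1.** Let $d(z)$ be the midpoint of $[z-a,z+a]\cap[0,1]$ minus $z$. For $a<1/2$,

$$|d|\le a,\qquad \mathbb Ed(z_1)^2=a^3/6,\qquad \mathbb Ed(z_1)^4=O(a^5).$$

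Inequality (5) uses no smoothness. For $v\equiv1$ and $c\equiv0$ we have $\mu\ge1/2$, so $\mathbb P(J_1=0)=O\{(na)^{-1}\}$. We have $\mu=0$ when $\phi=c=0$, and also when $\phi(z)=z$ and $c(z)=z+d(z)$. Consequently

$$\|A_1-(0,d(z_1))^\top\|_2+\|B_1-d(z_1)\|_2=O\{(na)^{-1/2}b^{-1}\}=o(a^{3/2}).$$

By (7), $\hat\Phi\to I_2$ in probability. The conditional variance identities in Lemma 3, now with $V_i=2$, give $T_1,T_2=o_p(1)$. Chebyshev's inequality gives $(na^3)^{-1}\sum_id(z_i)^2\to1/6$ in probability. By Cauchy–Schwarz, $T_3/(\sqrt n\,a^3)\to(0,1/6)^\top$ in probability.

Since $\sqrt n\,a^3=n^{1/14}\to\infty$, (8) shows that $a^{-3}(\hat\beta-\beta)\to(0,1/6)^\top$. The same calculation with $g=0$ gives $a^{-3}(\hat\gamma-\gamma)\to0$. Both limits in probability also hold on the parts of the split sample.

For the external sample, the same bounds give $\|A_1\|_2\le a_{ss}+o(N^{-1/4})$ and $\mathbb P(J_1=0)=o(N^{-1/2})$. By (4) with $m=2$, both are $o(b_{ss})$. Hence (7) gives $\hat\Phi_{ss}=I_2+o_p(n^{-1})$. Therefore $a^{-3}\hat R_{ss}\to1/6$ in probability, which proves the claim.

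**A bound for model (3).** Suppose that Conditions 0(a), 0(b), 2 and 3 hold, that $\mathbb E\rho(z_1)^2<\infty$, and that $\ell$ is bounded away from zero on $\{\rho<0\}$. On the event $|\hat\ell_i-\ell(z_i)|\le b/2$, observation $i$ is trimmed if $\ell(z_i)\le b/2$. For small $b$, it is retained if $\rho(z_i)<0$. On this event, therefore,

$$(1-J_i)\rho(z_i)\ge\rho(z_i)\mathbf 1\{\ell(z_i)\le b/2\}.$$

By Lemma 1 and Cauchy–Schwarz, the expectation of $|\rho(z_i)|$ over the complementary event is $o(n^{-1/4})$. Neither Lemma 1 nor (7) uses the logarithmic factor in Condition 0(c). Since $\xi_{i1}\xi_{i2}=\rho(z_i)$, (7) and Chebyshev's inequality give

$$\hat\Phi_{12}\le-\mathbb E[\rho(z_1)\mathbf 1\{\ell(z_1)\le b/2\}]+o_p(n^{-1/4}).\tag{11}$$

Consistency of $\hat\Phi$ and Lemma 3 also need only four moments, because $\mathbb P(J_1=0)\to0$ already implies $\mathbb E\{(1-J_1)\|\xi_1\|^2\}\to0$. Thus

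$$\hat R=\frac{\hat\Phi_{12}+O_p(n^{-1/2})}{\mathbb E|\rho(z_1)|+o_p(1)},\tag{12}$$

and likewise for $\hat R_{ss}$ with $\hat\Phi_{ss}$ in place of $\hat\Phi$.

**Example 2.** Choose $t>0$ with $\ell(t)=b/2$. The expectation in (11) equals $2t\ell(t)=tb$, which exceeds $b$ for small $b$. Since $n^{1/4}b\to\infty$, (12) proves the claim.

**Example 3.** Choose $\kappa$ with $\theta<2\kappa<q-1$, and a bounded kernel satisfying Condition 2. Let $\psi$ be an infinitely differentiable radial density supported in $\{1<\|z\|<2\}$, and put

$$\ell(z)=\sum_{j\ge1}\pi_j2^{-jq}\psi(2^{-j}z),\qquad \pi_j\propto\exp(-2^j),\qquad\sum_j\pi_j=1.$$

The summands are supported on disjoint shells, and every derivative of $\ell$ is bounded. Each marginal has exponential tails and a continuous density that is positive at zero, so Condition 1 holds.

On shell $j\ge2$, let $\rho=\pi_j^{-1/2}2^{-j\kappa}$. On a closed ball in the first shell where $\ell>0$, let $\rho$ be the negative constant that makes $\mathbb E\rho(z_1)=0$. Set $\rho=0$ elsewhere. The moment with exponent $\theta$ is finite because $\sum_j2^{j(\theta-2\kappa)}<\infty$.

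Along the sequence indexed by $j$, take

$$n=\left\lfloor\frac{2^{j(q-1)}}{j\pi_j}\right\rfloor,\qquad b_{ss}=2\|\psi\|_\infty\pi_j2^{-jq}.$$

Then $b_{ss}n\log n=O(1/j)$. Condition 4 holds with $a_{ss}=N^{-\alpha}$, where $1/(4m)<\alpha<1/(2q)$, provided $N$ grows fast enough. Since $\ell\le b_{ss}/2$ on shell $j$, (11) for the external sample gives

$$\sqrt n\,(\hat\Phi_{ss})_{12}\le-\sqrt{n\pi_j}\,2^{-j\kappa}+o_p(1).$$

Here $\sqrt{n\pi_j}\,2^{-j\kappa}\sim j^{-1/2}2^{j\{(q-1)/2-\kappa\}}\to\infty$, so (12) proves the claim. ∎
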